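\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Sequential Detection Rates in $L^p$, $1\le p\le 5/3$,\\ for Changes of Bounded Hardy--Krause Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A signal in $q\ge2$ variables, one of them time, is observed at $N$ grid points under dependent noise. We ask how large a deviation $N^{-1/2}\delta$ from a known reference signal can become before it is detected, if $\delta$ vanishes on a learning sample and has Hardy--Krause variation at most $v$. For large $v\le N$, the critical $L^p$ norm of $\delta$ has the exact order $v^{1/5}(\log v)^{(2q-2)/5}$ if $1\le p<5/3$, and $v^{1/5}(\log v)^{(2q-1)/5}$ if $p=5/3$. The lower bound holds for every detector, provided that the noise has an independent Gaussian white component. It rests on an example in which the discrepancy function of a net is composed with random Cantor staircases. A quadratic detector attains the bound under a moment condition on the noise, and under a functional central limit theorem alone if $N$ is large given $v$. For $q=3$ and $N\to\infty$, the sinc detectors of Prause and Steland miss deviations of order $v^{3/5}(\log v)^{-2}$, however their bandwidths are tuned to $v$.
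\end{abstract}

\section{Introduction}

Whoever monitors a sequence of images rarely knows what a change will look like. It is therefore desirable to have a guarantee that covers a whole class of changes at once. Building on the univariate work of \cite{PawS}, \cite{PS} studied sequential detectors for space-time signals under dependent noise. For equal sample sizes, and with the domain scaled to the unit cube, their model for local alternatives reads
\begin{align}\label{model}
y_{\bm i}=f_0(\bm i/n)+N^{-1/2}\delta(\bm i/n)+\varepsilon_{\bm i},\qquad \bm i\in\{1,\ldots,n\}^q,\quad N=n^q.
\end{align}
Here $i_1$ numbers the image frames, $f_0$ is the known reference signal and $\{\varepsilon_{\bm i}\}$ is a random field. Video data correspond to $q=3$. Their Theorem~3.2 gives the limit of the detection process for each fixed $\delta$ of bounded variation in the sense of Hardy and Krause.

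That theorem does not say how large $\delta$ has to be, in relation to its variation $v$, in order to be detected. In this paper we determine the best possible relation up to constant factors, when $\delta$ is measured in $L^p$ with $1\le p\le5/3$. The case $p=1$ is the total absolute deviation accumulated before the alarm. Under the noise assumptions of Section~\ref{prelim}, which hold for stationary Gaussian fields with a continuous positive spectral density, the critical size for large $v\le N$ is
\begin{align}\label{rate}
r_p(v)=\begin{cases} v^{1/5}(\log v)^{(2q-2)/5},&1\le p<5/3,\\ v^{1/5}(\log v)^{(2q-1)/5},&p=5/3.\end{cases}
\end{align}
Taking $v=\sqrt N$, deviations of variation at most one have the minimax detection rate
\begin{align}\label{rateN}
\left(\frac{(\log N)^{q-1}}{N}\right)^{2/5},\qquad 1\le p<5/3.
\end{align}
For $p>5/3$ we show that the power $1/5$ is no longer attainable, but we do not determine the exact order.

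Minimax testing against univariate alternatives of inhomogeneous smoothness is treated by \cite{LS} and \cite{IS}. That theory already suggests the power of $N$ in (\ref{rateN}) and a change of regime as $p$ grows. The multivariate result closest to ours that we know is in \citet[Section~6.2]{ISa}. For the tensor product Sobolev class, where the mixed derivative is square integrable, they obtain the $L^2$ rate $N^{-2/5}(\log N)^{(q-1)/5}$ under independent Gaussian noise and a random design. In the Hardy--Krause class the mixed derivative is only a measure, and by (\ref{rateN}) this doubles the exponent of the logarithm, even in $L^1$. \cite{FGS} study estimation over the Hardy--Krause class, with bounds that match up to a power of the logarithm. Recent work on anomalies in dependent fields, such as \cite{KKM} and \cite{BKM}, concerns scan statistics and anomalous patches. We are not aware of an earlier exact detection rate for the Hardy--Krause class in dimension $q\ge2$.

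In Section~\ref{alg} we define the detection boundary and introduce a quadratic detector. Section~\ref{bounds} contains the lower bound, the example behind it, and the matching upper bound. In Section~\ref{sinc} we show that the detectors of \cite{PS} fall short of (\ref{rate}) by a power of $v$. All proofs are in the appendix.

\section{The detection problem and the detection algorithm}\label{alg}

Throughout, $q\ge2$, $s_0\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$ are fixed, and $n\ge2/s_0$. The first $n_0=\lfloor ns_0\rfloor$ frames form a learning sample. Let $\mathcal D(v)$ be the set of functions $\delta$ on $[0,1]^q$ that vanish for $x_1\le s_0$ and satisfy $V_{HK}(\delta)\le v$; the variation $V_{HK}$ is recalled in Section~\ref{prelim}. The deviation accumulated up to frame $k$ is
\[
\|\delta\|_{p,k}=\Big(\frac1N\sum_{\bm i:\,i_1\le k}|\delta(\bm i/n)|^p\Big)^{1/p}.
\]
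We write $P_\delta$ for the law of the data in (\ref{model}).

\begin{definition}
A \textit{detector} is a stopping time $T$ for the sequence of frames, with values in $\{1,\ldots,n,\infty\}$. It has \textit{level} $\alpha$ if $P_0(T\le n)\le\alpha$. Its \textit{detection boundary} is
\[
\rho_{n,p}(T,v)=\sup\big\{\|\delta\|_{p,k}:\ \delta\in\mathcal D(v),\ k\le n,\ P_\delta(T>k)>\beta\big\}.
\]
The infimum of $\rho_{n,p}(T,v)$ over all detectors of level $\alpha$ is denoted by $\rho^*_{n,p}(v)$.
\end{definition}

Thus, once the accumulated deviation exceeds the boundary, the alarm has been given with probability at least $1-\beta$.

To define our detector we measure time in units of $n_0$ frames. Let $Y$ be the step function on $(0,n/n_0]\times(0,1]^{q-1}$ with
\[
Y=\sqrt{n_0n^{q-1}}\,\big(y_{\bm i}-f_0(\bm i/n)\big)\quad\text{on}\quad\Big(\frac{i_1-1}{n_0},\frac{i_1}{n_0}\Big]\times\prod_{j=2}^q\Big(\frac{i_j-1}n,\frac{i_j}n\Big].
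\]
Let $\mathcal H$ be the tensor Haar basis of $L^2((0,1]^{q-1})$. Each factor of $h\in\mathcal H$ is either the constant $1$ or the normalized Haar function of a dyadic interval. The support of $h$ is a box $R_h$. For $j\ge0$ let $\Psi_j$ consist of the functions
\[
\psi=|I|^{-1/2}\bm 1_I\otimes h,\qquad h\in\mathcal H,\qquad |I|\,|R_h|=2^{-j},
\]
where $I\subset(0,n/n_0]$ is a dyadic interval of length at most one. Each $\Psi_j$ is an orthonormal system. Denote by $t(\psi)$ the right end point of $I$, and by $\psi^\circ$ the integer time shift of $\psi$ that moves $I$ into the learning period $(0,1]$. Put
\begin{gather*}
J=\lceil3\log_2v\rceil,\qquad \Lambda=J^{q-1},\qquad j_*=\lceil\log_2(v^{4/5}\Lambda^{3/5})\rceil,\\
a_j=2^{-j/2}\Big(\frac1{1+|j-j_*|}+\frac1{\sqrt J}\Big).
\end{gather*}
With $\ip\cdot\cdot$ the $L^2$ inner product, the detection process and the detector are
\begin{align*}
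Q_n(k)&=\sum_{j=0}^Ja_j\sum_{\psi\in\Psi_j:\ t(\psi)\le k/n_0}\big(\ip Y\psi^2-\ip Y{\psi^\circ}^2\big),\\
\mathcal T_n&=\min\big\{n_0\le k\le n:\ Q_n(k)>c_Q\sqrt\Lambda\big\},
\end{align*}
where $\min\emptyset=\infty$. The learning sample supplies the centering, so the covariances of the noise need not be known. The detector depends on $v$ but not on $p$.

\section{Detection boundaries}\label{bounds}

\subsection{Preliminaries}\label{prelim}

The Vitali variation of a function on a box is the supremum, over all grid partitions, of the sum of the absolute values of its alternating increments over the cells. The Hardy--Krause variation $V_{HK}(\delta)$ is the sum, over all nonempty $u\subseteq\{1,\ldots,q\}$, of the Vitali variations of $\delta$ on the faces $\{x_j=1\text{ for }j\notin u\}$, see \cite{Owen}.

For a step function $g$ on $\mathbb R^q$ with bounded support, $W(g)$ denotes the Vitali variation on a box that contains the support in its interior. This is a seminorm that dominates $\|g\|_\infty$. It is invariant under translations and dilations and multiplicative on tensor products. Grid cells and dyadic intervals are open on the left and closed on the right.

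We use three conditions on the noise. The first is the one imposed by \cite{PS}.

\medskip\noindent\textbf{Assumption 1:} The field $\{\varepsilon_{\bm i}\}$ is centered and weakly stationary, and
\[
Z_n(\bm x)=N^{-1/2}\sum_{\bm 1\le\bm i\le n\bm x}\varepsilon_{\bm i}\Rightarrow\sigma B(\bm x)
\]
in $D[0,1]^q$, where $B$ is the Brownian sheet and $0<\sigma<\infty$.

\medskip\noindent\textbf{Assumption 2:} The field $\{\varepsilon_{\bm i}\}$ is centered and weakly stationary, and there is $K<\infty$ such that, for all finitely supported real arrays,
\[
\E\Big(\sum u_{\bm i}\varepsilon_{\bm i}\Big)^2\le K\sum u_{\bm i}^2,\qquad
\E\Big(\sum A_{\bm i\bm j}\big(\varepsilon_{\bm i}\varepsilon_{\bm j}-\E\varepsilon_{\bm i}\varepsilon_{\bm j}\big)\Big)^4\le K\Big(\sum A_{\bm i\bm j}^2\Big)^2.
\]

\noindent\textbf{Assumption 3:} The field $\{\varepsilon_{\bm i}\}$ is the sum of an i.i.d.\ $\mathcal N(0,\sigma_0^2)$ field, $\sigma_0>0$, and a field independent of it.

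\medskip
A centered stationary Gaussian field with a continuous positive spectral density satisfies all three. By the inequality of \cite{Whittle}, Assumption~2 also holds for linear fields with absolutely summable coefficients and centered i.i.d.\ innovations with eight moments.

The positive constants $c$, $C$ and $v_0$ may change from line to line. They depend only on $q,p,s_0,\alpha,\beta$ and on the constant $\sigma$, $K$ or $\sigma_0$ of the assumption in force.

\subsection{A Lower Bound for Arbitrary Detectors}

\begin{theorem}\label{lower}
Let Assumption~3 hold and let $v_0\le v\le N$. Then
\[
\rho^*_{n,p}(v)\ge c\,r_p(v),\qquad 1\le p\le5/3.
\]
For each $p>5/3$ we have $\rho^*_{n,p}(v)\ge v^{1/5+c}$.
\end{theorem}

The proof uses only the event $\{T\le n\}$, so the bound also applies to tests that see all the data at once. The least favourable disturbances are mosaics of small copies of the following random function. We denote by $b$ the smallest prime with $b\ge q$.

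\begin{lemma}\label{tile}
For all sufficiently large integers $M$ and all integers $1\le H\le M/4$ there is a random step function $G$, with the same law as $-G$, that vanishes outside $(0,2]^q$, is constant on the cells of the grid $b^{-6M}\mathbb Z^q$, and satisfies
\begin{itemize}
\item[(a)] $W(G)\le2^{q+1}Hb^{3M}M^{1-q}$,
\item[(b)] $\E\ip G{G'}^2\le CHb^{-3M}M^{1-q}$ for an independent copy $G'$,
\item[(c)] $\E\|G\|_p^p\ge c\sum_{a=0}^{H-1}b^{(9p-15)a/2}$ for $1\le p\le2$.
\end{itemize}
\end{lemma}

For $H=1$, compare $G$ with a checkerboard of $b^{3M}$ cells carrying independent signs. The checkerboard has variation of order $b^{3M}$, and the expectation in (b), which measures how visible it is in noise, is of order $b^{-3M}$. The function $G$ is just as large in $L^1$, but gains a factor $M^{q-1}$ in both quantities. It consists essentially of boxes of equal volume and of about $M^{q-1}$ different shapes. The variety of shapes gives the gain in (b). The gain in (a) arises because boxes of all these shapes are produced by the same jumps.

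\subsection{The Matching Upper Bound}

\begin{theorem}\label{upper}
Let $1\le p\le5/3$ and $v\ge v_0$. There is a constant $c_Q$, not depending on $n$, $v$ or $p$, such that $\mathcal T_n$ has level $\alpha$ and
\[
\rho_{n,p}(\mathcal T_n,v)\le C\,r_p(v)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] Assumption~2 holds.
\item[(b)] Assumption~1 holds, and $n$ exceeds a bound that may depend on $v$ and on the law of the noise.
\end{itemize}
\end{theorem}

To choose $c_Q$ one only needs an upper bound for $K$ or $\sigma$, respectively. The two theorems together give the exact order.

\begin{corollary}
Let $1\le p\le5/3$. Under Assumptions~2 and~3,
\[
c\,r_p(v)\le\rho^*_{n,p}(v)\le C\,r_p(v),\qquad v_0\le v\le N.
\]
Under Assumptions~1 and~3 the same holds for each $v\ge v_0$ and all sufficiently large $n$.
\end{corollary}

\section{Comparison: Sinc detectors with tuned bandwidths}\label{sinc}

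Let $q=3$. The detectors of \cite{PS} are based on
\[
\mathcal F_n(s,\bm x)=N^{-1/2}\sum_{\bm i:\,i_1\le ns}\big(y_{\bm i}-f_0(\bm i/n)\big)\varphi(\bm x-\bm i/n),\qquad
\varphi(\bm x)=\prod_{j=1}^3\frac{\sin(\Omega_jx_j)}{\pi x_j}.
\]
They stop at the first $k\ge n_0$ at which $\max_{\bm x}|\mathcal F_n(k/n,\bm x)|$ exceeds a control limit $c_F$. The maximum extends over $\bm x\in[0,1]^3$ with $x_1=k/n$ for the local detector, and with $x_1\le k/n$ for the global one. Let $U$ be the set of pairs $(s,\bm x)\in[s_0,1]\times[0,1]^3$ with $x_1=s$ or $x_1\le s$, respectively. Under Assumption~1 and for continuous $\delta$, Theorem~3.2 of that paper gives $\mathcal F_n\Rightarrow\mathcal F+m_\delta$, where the limit has continuous paths and
\begin{align}\label{limit}
\begin{split}
\mathcal F(s,\bm x)&=\sigma\int_{[0,s]\times[0,1]^2}\varphi(\bm x-\bm z)\,\mathrm dB(\bm z),\\
m_\delta(s,\bm x)&=\int_{[0,s]\times[0,1]^2}\varphi(\bm x-\bm z)\delta(\bm z)\,\mathrm d\bm z.
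\end{split}
\end{align}
One might hope to reach (\ref{rate}) by adapting the bandwidths to $v$. This is not possible.

\begin{theorem}\label{sincthm}
Let Assumption~1 hold, and let $v\ge v_0$ and $p\ge1$. Let $T_n$ be the local or the global detector, with any bandwidths $\Omega_1,\Omega_2,\Omega_3>0$ and any control limit $c_F$ that do not depend on $n$ and satisfy $P(\sup_U|\mathcal F|>c_F)\le\alpha$. Then
\[
\liminf_{n\to\infty}\rho_{n,p}(T_n,v)\ge c\,v^{3/5}(\log v)^{-2}.
\]
The constants $c$ and $v_0$ do not depend on the bandwidths or on $c_F$.
\end{theorem}

Under the noise assumption of \cite{PS}, the power of $v$ can therefore be lowered from at least $3/5$ to $1/5$. Theorem~\ref{lower} shows that no further improvement of the order is possible, already for Gaussian white noise.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We need three published results. For a multi-index $\bm k$ we write $|\bm k|=k_1+\cdots+k_q$.

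First, since $b\ge q$ is prime, for each $m$ there is a \textit{net} $\mathcal P_m$ of $b^m$ points in $[0,1)^q$ with exactly one point in each $b$-adic box $\prod_j[z_jb^{-k_j},(z_j+1)b^{-k_j})\subset[0,1)^q$ with $|\bm k|=m$, see \cite{Faure}.

Second, let $S_0=0$ and suppose that $\E(S_l-S_k)^4\le(u_{k+1}+\cdots+u_l)^2$ for $0\le k<l\le n$, where $u_i\ge0$. By \citet[Theorem~10.2]{Bill},
\begin{align}\label{maxineq}
P\big(\max_k|S_k|\ge x\big)\le Cx^{-4}(u_1+\cdots+u_n)^2.
\end{align}

Third, let $X$ be a continuous centered Gaussian process on a compact metric space whose variances lie between two positive constants. Then, with $C$ depending only on these constants,
\begin{align}\label{anti}
\sup_xP\big(\big|\sup|X|-x\big|\le\eta\big)\le C\eta\Big(\E\sup|X|+\sqrt{\log(1/\eta)}\Big),\qquad0<\eta\le1/2.
\end{align}
This is Theorem~3 of \cite{CCK}, applied to $\pm X$ on finite sets that increase to a dense set.

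We now construct the building block for Lemma~\ref{tile}. Let
\[
D_m(\bm u)=\#\big(\mathcal P_m\cap[\bm 0,\bm u)\big)-b^mu_1\cdots u_q
\]
be the discrepancy function of the net. The \textit{order} $\kappa(u)$ of a $b$-adic rational $u\in(0,1)$ is the least $k$ with $b^ku\in\mathbb Z$. There are $(b-1)b^{k-1}$ points of order $k$. The idea of using all box shapes of one volume simultaneously goes back to \cite{Roth}.

\begin{lemma}\label{disc}
Let $\kappa(u_j)=k_j$ for $j=1,\ldots,q$. Then $|D_m(\bm u)|\le b^q(|\bm k|-m)_+^q$. If $|\bm k|=m+1$, then $|D_m(\bm u)|\ge1/b$.
\end{lemma}

\begin{proof}
The interval $[0,u_j)$ is a disjoint union of $b$-adic intervals, with fewer than $b$ of each length $b^{-l_j}$, $1\le l_j\le k_j$. A product of such intervals contributes $0$ to $D_m(\bm u)$ if $|\bm l|\le m$, and at most $1$ in absolute value otherwise. In the latter case $0\le k_j-l_j<|\bm k|-m$ for all $j$. This proves the upper bound. If $|\bm k|=m+1$, then $b^mu_1\cdots u_q$ is a multiple of $1/b$, and it is not an integer because $b$ is prime.
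\end{proof}

Fix $M$. Put $\Delta=b^{-6M}$ and $\mathcal U=\{u\in(0,1):\kappa(u)\le2M\}$. Choose independent lengths $\ell_u$, $u\in\mathcal U$, with $\ell_u$ uniform on the multiples of $\Delta$ in $(b^{-3\kappa(u)},2b^{-3\kappa(u)}]$. Their sum is at most $2/(b(b+1))\le1/3$. Let $\zeta$ be independent of them and uniform on the multiples of $\Delta$ in $[0,1)$. Starting at $\zeta$, place left-open, right-closed intervals $I_u$ of length $\ell_u$ side by side, in increasing order of $u$. Define
\[
\Gamma=\sum_{u\in\mathcal U}u\,\bm 1_{I_u},\qquad\chi_k=\sum_{u\in\mathcal U:\,\kappa(u)=k}\bm 1_{I_u}.
\]
Thus $\Gamma$ is a finite Cantor staircase with random step lengths, and it vanishes outside $(0,2]$. Averaging over $\zeta$ shows that
\begin{align}\label{hit}
P(x\in I_u)=\E\ell_u\ge b^{-3\kappa(u)},\qquad x\in(1/3,1].
\end{align}
The random lengths prevent two independent staircases from having many steps in common.

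\begin{lemma}\label{corr}
Let $\chi'_l$ belong to an independent copy of the staircase. Then
\[
\E\big[\ip{\chi_k}{\chi'_l}\ip{\chi_{k'}}{\chi'_{l'}}\big]\le Cb^{-2(k+k'+l+l')+\min(k,k',l,l')}.
\]
\end{lemma}

\begin{proof}
Give each point of $\Delta\mathbb Z$ the mass $\Delta$, and on this set define
\[
R_{kk'}(x)=\E\int\chi_k(y)\chi_{k'}(y+x)\,\mathrm dy=\sum_{\kappa(u)=k,\ \kappa(u')=k'}\E|I_u\cap(I_{u'}-x)|.
\]
The difference of the two starting points takes each value with probability at most $\Delta$. Summing over all its values, we see that the expectation in the lemma is at most $\Delta\sum_xR_{kk'}(x)R_{ll'}(x)$.

Write $R_{kk'}=\sum_{r=1}^{\min(k,k')}R^r_{kk'}$, where $R^r_{kk'}$ collects the pairs for which $r$ is the smallest order occurring in the closed interval between $u$ and $u'$. Such a pair lies between two consecutive multiples of $b^{1-r}$. Hence there are at most $b^{k+k'-r+1}$ of them.

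The term of one pair has $L^1$ norm $\E\ell_u\ell_{u'}\le4b^{-3k-3k'}$. We claim that it is bounded pointwise by $4b^{-3k-3k'+3r}$. If $r=\min(k,k')$, this holds because the overlap is at most $\min(\ell_u,\ell_{u'})$. Otherwise some $w$ of order $r$ lies strictly between $u$ and $u'$. Given all other lengths, the distance between $I_u$ and $I_{u'}$ is $\ell_w$ plus a constant, and $\ell_w$ takes each of its values with probability $\Delta b^{3r}$. The conditional expectation of the overlap is therefore at most $b^{3r}\ell_u\ell_{u'}$. This proves the claim, and we obtain
\[
\|R^r_{kk'}\|_1\le Cb^{-2k-2k'-r},\qquad\|R^r_{kk'}\|_\infty\le Cb^{-2k-2k'+2r}.
\]
Using the supremum norm for the factor with the smaller upper index gives
\[
\Delta\sum_xR^r_{kk'}(x)R^{r'}_{ll'}(x)\le Cb^{-2(k+k'+l+l')}\,b^{\min(r,r')-|r-r'|}.
\]
Since $\min(r,r')\le\min(k,k',l,l')$, summation over $r$ and $r'$ completes the proof.
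\end{proof}

With independent staircases $\Gamma_1,\ldots,\Gamma_q$ we set
\[
g_m(\bm x)=D_m\big(\Gamma_1(x_1),\ldots,\Gamma_q(x_q)\big).
\]
This function vanishes wherever one of the staircases does.

\begin{lemma}\label{block}
Let $M$ be large and $M\le m\le m'\le5M/4$. Then
\begin{itemize}
\item[(a)] $W(g_m)\le2^{q+1}b^m$,
\item[(b)] $P(|g_m(\bm x)|\ge1/b)\ge cM^{q-1}b^{-2m}$ for $\bm x\in(1/3,1]^q$,
\item[(c)] if $g'_{m'}$ is built from staircases independent of those of $g_m$, then
\[
\E\ip{g_m}{g'_{m'}}^2\le CM^{q-1}b^{-7(m+m')/2}\,b^{-(m'-m)/4}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have
\[
g_m(\bm x)=\sum_{\bm z\in\mathcal P_m}\prod_j\bm 1\{z_j<\Gamma_j(x_j)\}-b^m\prod_j\Gamma_j(x_j).
\]
Each factor has values in $[0,1]$, is monotone on an interval and vanishes outside it. Its total variation is thus at most $2$.

(b) There are $\binom m{q-1}$ multi-indices $\bm k\ge\bm 1$ with $|\bm k|=m+1$, and their entries are at most $2M$. By (\ref{hit}), each of them is the vector of orders of $(\Gamma_j(x_j))_j$ with probability at least $2^{-q}b^{-2(m+1)}$. Now apply Lemma~\ref{disc}.

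(c) By Lemma~\ref{disc},
\[
|g_m|\le C\sum_{\bm k}(|\bm k|-m)_+^q\,\chi_{k_1}\otimes\cdots\otimes\chi_{k_q},
\]
where the $j$th factor belongs to $\Gamma_j$. Insert this bound for both functions, expand the square and apply Lemma~\ref{corr} in each coordinate. Grouping the terms by the coordinatewise minimum $\bm d$ of the four multi-indices yields
\[
\E\ip{g_m}{g'_{m'}}^2\le C\sum_{\bm d\ge\bm 1}b^{|\bm d|}F_m(\bm d)^2F_{m'}(\bm d)^2,\qquad F_m(\bm d)=\sum_{\bm k\ge\bm d}(|\bm k|-m)_+^qb^{-2|\bm k|}.
\]
For $|\bm d|=i$ we have
\[
F_m(\bm d)\le\sum_{l\ge\max(m,i)}(l-i+1)^{q-1}(l-m)^qb^{-2l}\le C(1+|i-m|)^{2q}b^{-2\max(m,i)},
\]
and there are at most $i^{q-1}$ such $\bm d$. Moreover,
\begin{gather*}
i-4\max(m,i)-4\max(m',i)\le-3m-4m'-|i-m|,\\
1+|i-m'|\le(1+|i-m|)(1+m'-m).
\end{gather*}
Summing over $i$ gives the bound $CM^{q-1}(1+m'-m)^{4q}b^{-3m-4m'}$. This implies (c), because $3m+4m'=7(m+m')/2+(m'-m)/2$.
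\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Lemma \ref{tile}]
For $0\le a<H$ let $\nu_a=\lfloor b^{2M-11a/2}M^{1-q}\rfloor$. For large $M$ the number being rounded is at least $2$, so rounding changes it by a factor of at most $2$. Put
\[
G=\sum_{a=0}^{H-1}b^{9a/2}\sum_{i=1}^{\nu_a}\vartheta_{a,i}\,g_{M+a,i}.
\]
Here $g_{M+a,i}$ is a copy of $g_{M+a}$, the $\vartheta_{a,i}$ are symmetric signs, and all of these are independent. Part (a) follows from Lemma~\ref{block}(a), since $b^{9a/2}\nu_ab^{M+a}\le b^{3M}M^{1-q}$.

The signs remove all cross terms in $\E\ip G{G'}^2$. By Lemma~\ref{block}(c),
\begin{align*}
\E\ip G{G'}^2&=\sum_{a,a'}b^{9(a+a')}\nu_a\nu_{a'}\E\ip{g_{M+a}}{g'_{M+a'}}^2\\
&\le Cb^{-3M}M^{1-q}\sum_{a,a'}b^{-|a-a'|/4},
\end{align*}
which proves (b).

For (c), fix $\bm x\in(1/3,1]^q$. Let $E_a$ be the event that $|g_{M+a,i}(\bm x)|\ge1/b$ for some $i\le\nu_a$. By Lemma~\ref{block}(b),
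\[
P(E_a)\ge1-\exp\big(-c\nu_aM^{q-1}b^{-2M-2a}\big)\ge cb^{-15a/2}.
\]
Given the staircases, Jensen's inequality shows that the mean of $|G(\bm x)|^p$ over the signs is at least the $p$th power of the modulus of the largest summand. Since the weights grow geometrically,
\[
\E|G(\bm x)|^p\ge b^{-p}\,\E\max_ab^{9ap/2}\bm 1_{E_a}\ge c\sum_ab^{9ap/2}P(E_a).
\]
Integration over $\bm x$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the second moment method, as in \cite{IS}, with $k=n$. Since $\|\delta\|_{p,n}$ increases with $p$, we may assume $p\le2$. Put $M=\lfloor(\log_bv)/(100q)\rfloor$. Let $H=1$ if $p<5/3$, and $H=\lfloor M/4\rfloor$ otherwise. For a constant $\gamma>0$ chosen below, define
\[
w=2^{q+1}Hb^{3M}M^{1-q},\qquad A=\gamma\big(vM^{2q-2}H^{-2}\big)^{1/5},\qquad L_0=\Big\lfloor\Big(\frac v{Aw}\Big)^{1/q}\Big\rfloor,
\]
and $L=L_0^q$. As $v\to\infty$ we have $A=v^{1/5+o(1)}$, and for large $v$
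\[
1\le w\le v^{1/50},\qquad v^{3/4}\le L\le v^{5/6},\qquad L\ge\frac{2^{-q}v}{Aw}.
\]

\textit{Step 1: The random disturbance.} From $v\le N$ we get $L_0b^{6M}\le n^{9/10}$, and $n$ is large when $v$ is. We can therefore choose a multiple $\lambda$ of $b^{6M}/n$ with
\[
(1-s_0)/8\le L_0\lambda\le(1-s_0)/4.
\]
Then $(s_0,1)^q$ contains $L$ disjoint cubes $\bm x_i+(0,2\lambda]^q$ with $\bm x_i\in n^{-1}\mathbb Z^q$. With independent copies $G_i$ of $G$, put
\[
\delta(\bm x)=A\sum_{i=1}^LG_i\big((\bm x-\bm x_i)/\lambda\big).
\]
This function vanishes on the faces $x_j=1$, so $V_{HK}(\delta)\le W(\delta)\le LAw\le v$. Hence $\delta\in\mathcal D(v)$. It is constant on the cells of $n^{-1}\mathbb Z^q$, so averages over the sampling grid equal integrals.

\textit{Step 2: It cannot be detected.} Suppose first that the noise is i.i.d.\ $\mathcal N(0,\sigma_0^2)$. Let $\bar P$ be the mixture of the $P_\delta$, and let $\delta'$ be an independent copy of $\delta$. By independence of the $G_i$ and symmetry,
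\[
\E_0\Big(\frac{\mathrm d\bar P}{\mathrm dP_0}\Big)^2=\E\exp\big(\sigma_0^{-2}\ip\delta{\delta'}\big)=(\E\cosh X)^L,\qquad X=\sigma_0^{-2}A^2\lambda^q\ip G{G'}.
\]
Since $\lambda^q\le1/L$, we have $|X|\le CA^2w^2/L\le1$ for large $v$, and so $\cosh X\le1+X^2$. By Lemma~\ref{tile}(b), the logarithm of the second moment is at most
\[
L\,\E X^2\le\frac{CA^4Hb^{-3M}M^{1-q}}L\le\frac{CA^5H^2M^{2-2q}}v=C\gamma^5,
\]
where $C$ does not depend on $\gamma$. Choose $\gamma$ so small that the total variation distance between $\bar P$ and $P_0$ is at most $\eta=(1-\alpha-\beta)/3$. Adding an independent field to the data cannot increase this distance. Under Assumption~3, every detector of level $\alpha$ thus satisfies
\begin{align}\label{mix}
\bar P(T\le n)\le\alpha+\eta.
\end{align}

\textit{Step 3: It is large.} The variables $\|G_i\|_p^p$ are i.i.d., bounded by $2^qw^2$, and have mean at least $c$. By Chebyshev's inequality their sum falls below half its mean with probability at most $Cw^2/L\le\eta$. As $L\lambda^q\ge c$, Lemma~\ref{tile}(c) shows that, with probability at least $1-\eta$,
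\begin{align}\label{size}
\|\delta\|_{p,n}\ge cA\Big(\sum_{a=0}^{H-1}b^{(9p-15)a/2}\Big)^{1/p}.
\end{align}
If $P_\delta(T>n)\le\beta$ held for all realizations satisfying (\ref{size}), then $\bar P(T\le n)\ge1-\beta-\eta$, contradicting (\ref{mix}). Hence $\rho_{n,p}(T,v)$ is at least the right-hand side of (\ref{size}).

For $p<5/3$ this equals $cA$, and for $p=5/3$ it equals $cAH^{3/5}$. Both are of order $r_p(v)$. For $p>5/3$ the last term of the sum exceeds a fixed positive power of $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $Y=\bar\delta+\xi$, where $\bar\delta$ has the values $(n_0/n)^{1/2}\delta(\bm i/n)$ and $\xi$ is the noise part. The map $(\varepsilon_{\bm i})\mapsto\xi$ is an isometry from $\mathbb R^N$ into $L^2$. Note that $n/n_0\le2/s_0$, and that $j_*<J$ for large $v$. Let $\Psi=\bigcup_{j\le J}\Psi_j$, and put $a_\psi=a_j$ for $\psi\in\Psi_j$.

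The \textit{shape} of $h\in\mathcal H$ records which factors are constant and the support lengths of the other factors. The boxes $R_h$ of one shape tile $(0,1]^{q-1}$, and at most $(j+2)^{q-1}$ shapes have $|R_h|\ge2^{-j}$. Hence $\#\Psi_j\le C2^j\Lambda$ for $j\le J$, and
\begin{align}\label{asum}
\sum_{\psi\in\Psi}a_\psi^2\le C\Lambda.
\end{align}

\textit{Step 1: The noise.} Let $Q_n^0$ be $Q_n$ with $\xi$ in place of $Y$. We show that, for a suitable $c_Q$ and every $u$ in the span of $\Psi$,
\begin{align}\label{noise}
P\big(\max_k|Q_n^0(k)|>c_Q\sqrt\Lambda\big)\le\min(\alpha,\beta/2),\qquad P\big(|\ip\xi u|>c_Q\|u\|_2\big)\le\beta/2.
\end{align}
For $\psi\in\Psi_j$ and $\psi'\in\Psi_{j+l}$, we have $\ip\psi{\psi'}^2=2^{-l}$ if the two functions have the same spatial factor and nested time intervals, and $\ip\psi{\psi'}=0$ otherwise. Each function has at most $2^l$ such partners that are $l$ levels finer, and at most one that is $l$ levels coarser. The inequality $2^{1-l}xy\le2^{-3l/2}x^2+2^{-l/2}y^2$ now gives, for every $\Phi\subseteq\Psi$,
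\[
\sum_{\psi,\psi'\in\Phi}a_\psi a_{\psi'}\ip\psi{\psi'}^2\le6\sum_{\psi\in\Phi}a_\psi^2.
\]
By the isometry, the left-hand side bounds the squared Frobenius norm of $\sum_\Phi a_\psi\ip\xi\psi^2$ as a quadratic form in $(\varepsilon_{\bm i})$. The same bound, with another constant, holds with $\psi^\circ$ in place of $\psi$: split $\Phi$ according to the boundedly many unit time intervals. The two quadratic forms have the same mean by stationarity, because a unit of time is a whole number of frames. Assumption~2 therefore yields
\[
\E\big(Q_n^0(l)-Q_n^0(k)\big)^4\le C\Big(\sum_{k<n_0t(\psi)\le l}a_\psi^2\Big)^2.
\]
In case (a), the bounds (\ref{noise}) follow from (\ref{maxineq}), (\ref{asum}) and Chebyshev's inequality.

In case (b), fix $v$. Since $n/n_0$ tends to $1/s_0$ and is never smaller, the finite set $\Psi$ is the same for all large $n$. The variable $\ip\xi{\bm 1_{(\bm 0,\bm x]}}$ equals $(n/n_0)^{1/2}$ times the multilinear interpolation of $Z_n$ at $(x_1n_0/n,x_2,\ldots,x_q)$. By Assumption~1, the vector $(\ip\xi\psi)_{\psi\in\Psi}$ thus converges in law to the corresponding vector for Gaussian white noise of intensity $\sigma^2$. The moment bounds above hold for this limit, with constants depending on $\sigma$. Choose $c_Q$ so that the limit satisfies (\ref{noise}) with closed events and half the stated bounds. For large $n$ the first bound then follows from the portmanteau theorem. So does the second, uniformly in $u$, because every sequence of unit vectors in the span of $\Psi$ has a convergent subsequence.

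In particular, $\mathcal T_n$ has level $\alpha$.

\textit{Step 2: Undetected signals have little energy.} Let $\delta\in\mathcal D(v)$ and $P_\delta(\mathcal T_n>k)>\beta$. We may assume $k>n_0$, since otherwise $\|\delta\|_{p,k}=0$. With sums over $\psi\in\Psi$ with $t(\psi)\le k/n_0$, put
\[
S=\sum a_\psi\ip{\bar\delta}\psi^2,\qquad u=\sum a_\psi\ip{\bar\delta}\psi\psi.
\]
Each $\Psi_j$ is orthonormal, so $\|u\|_2\le(\sum_ja_j)^{1/2}\sqrt S\le3\sqrt S$. As $\ip{\bar\delta}{\psi^\circ}=0$, (\ref{noise}) shows that, with probability at least $1-\beta$,
\[
Q_n(k)=S+2\ip\xi u+Q_n^0(k)\ge S-6c_Q\sqrt S-c_Q\sqrt\Lambda.
\]
The right-hand side cannot exceed $c_Q\sqrt\Lambda$, and hence $S\le C\sqrt\Lambda$.

\textit{Step 3: Haar coefficients.} Extend $\delta(\bm i/n)$ by zero to indices exceeding $n$ and take mixed forward differences. This gives $\delta(\bm i/n)=\sum_{\bm l\ge\bm i}\mu_{\bm l}$ with
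\[
\sum|\mu_{\bm l}|\le|\delta(1,\ldots,1)|+V_{HK}(\delta)\le2v,
\]
where we used $\delta(0,1,\ldots,1)=0$. Thus $\bar\delta=\int\bm 1_{(\bm 0,\bm z]}\,\mu(\mathrm d\bm z)$ for a signed measure $\mu$ of total variation at most $2v$.

Let $t$ be the largest multiple of $2^{-J}$ with $t\le k/n_0$, and let $g$ be the restriction of $\bar\delta$ to $x_1\le t$. Since $|\bar\delta|\le2v$ and $p\le2$,
\[
\|\delta\|_{p,k}\le\|g\|_p+2v2^{-J/p}\le\|g\|_p+2.
\]
Split $(0,t]$ into $\lfloor t\rfloor$ unit intervals followed by dyadic intervals of distinct smaller lengths. On each piece take the Haar basis, which consists of the normalized indicator of the piece and the Haar functions of its dyadic subintervals. The products $e=e_1\otimes h$ of these functions with $h\in\mathcal H$ form an orthonormal basis of $L^2((0,t]\times(0,1]^{q-1})$. We say that $e$ has level $j(e)=j$ if its support has volume $2^{-j}$. Put
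\[
c_e=2^{j(e)/2}|\ip ge|,\qquad E_j=\sum_{j(e)=j}\ip ge^2=2^{-j}\sum_{j(e)=j}c_e^2.
\]
A basis function of level $j<J$ either belongs to $\Psi_j$ or equals $(\psi-\psi')/\sqrt2$ with $\psi,\psi'\in\Psi_{j+1}$. Each $\psi$ occurs at most once in each of these two ways, and $a_j\le3a_{j+1}$. Therefore
\begin{align}\label{energy}
\sum_{j<J}a_jE_j\le4S\le C\sqrt\Lambda.
\end{align}

Let $B_e$ be the support of $e$ if $e_1$ is a Haar function, and let $B_e=(0,\infty)\times R_h$ if $e_1$ is an indicator. The product $\ip{\bm 1_{(\bm 0,\bm z]}}e$ vanishes for $\bm z\notin B_e$, and its modulus never exceeds $2^{-j(e)/2}$. Hence $c_e\le|\mu|(B_e)$.

Divide the basis into classes according to the shape of $h$ and to whether $e_1$ is an indicator. The functions of level at most $j$ occupy at most $2(j+2)^{q-1}$ classes. Within one class, the sets $B_e$ containing a given point are nested and do not increase with the level, and at most $C$ of the corresponding $e$ have the same level. In particular,
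\begin{align}\label{ell1}
\sum_{j(e)=j}c_e\le C(j+1)^{q-1}v.
\end{align}
For sums over any subset of the basis and $1\le p\le2$,
\begin{align}\label{RT}
\Big\|\sum\ip ge\,e\Big\|_p^p\le\sum2^{-j(e)}c_e^p.
\end{align}
Indeed, this holds for arbitrary coefficients at $p=1$ and $p=2$, and the Riesz--Thorin theorem gives the other values. By (\ref{ell1}) and $c_e\le2v$, the levels $j\ge J$ contribute at most $Cv^p2^{-J}\Lambda\le C$ to the right-hand side of (\ref{RT}). It remains to treat the levels $j<J$.

\textit{Step 4: The case $p<5/3$.} Put $r=(v\Lambda^2)^{1/5}$, which is of order $r_p(v)$. By the choice of $j_*$,
\[
2^{j_*/2}\sqrt\Lambda\le Cr^2,\qquad2^{-j_*}\Lambda v\le r.
\]
For $j\le j_*$ we have $1/a_j\le C2^{j_*/2}$. By (\ref{energy}), the part of $g$ on these levels has $L^2$ norm, and hence $L^p$ norm, at most $Cr$. For $j=j_*+l<J$ with $l\ge1$, H\"older's inequality, (\ref{energy}) and (\ref{ell1}) give
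\[
2^{-j}\sum_{j(e)=j}c_e^p\le\Big(2^{-j}\sum_{j(e)=j}c_e\Big)^{2-p}E_j^{p-1}\le Cr^p(1+l)^{p-1}2^{l(3p-5)/2}.
\]
This is summable in $l$, and (\ref{RT}) yields $\|g\|_p\le Cr$.

\textit{Step 5: The case $p=5/3$.} We replace (\ref{ell1}) by a weak-type bound across all levels, in the spirit of \cite{CDDD}. All sums now run over $j(e)<J$. Put $\pi_e=2^{3j(e)/2}$ and $x_e=c_e/\pi_e$. For $\lambda>0$,
\[
\lambda\sum_{x_e>\lambda}\pi_e=\int\sum_{e:\ x_e>\lambda,\ \bm z\in B_e}\frac{\lambda\pi_e}{|\mu|(B_e)}\ |\mu|(\mathrm d\bm z).
\]
Fix $\bm z$ and a class, and let $e'$ have the highest level among the terms of that class in the inner sum. Every such term satisfies $|\mu|(B_e)\ge|\mu|(B_{e'})>\lambda\pi_{e'}$. The class therefore contributes at most a bounded geometric series. There are at most $C\Lambda$ classes, so
\[
\sum_{x_e>\lambda}\pi_e\le C\Lambda v/\lambda.
\]
On the other hand, (\ref{energy}) gives $\sum\pi_ex_e^2=\sum_{j<J}2^{-j/2}E_j\le C\sqrt{J\Lambda}$. We integrate the weak-type bound for the terms with $x_e\le\lambda$, and use the quadratic bound for the others. This gives
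\[
\sum2^{-j(e)}c_e^{5/3}=\sum\pi_ex_e^{5/3}\le C\Lambda v\lambda^{2/3}+C\sqrt{J\Lambda}\,\lambda^{-1/3}.
\]
For $\lambda=\sqrt{J\Lambda}/(\Lambda v)$ the right-hand side is $C(v\Lambda^2J)^{1/3}$. By (\ref{RT}),
\[
\|g\|_{5/3}\le C(v\Lambda^2J)^{1/5}\le Cr_{5/3}(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sincthm}]
Put $\omega_j=\max(1,\Omega_j)$ and $\omega=\max_j\omega_j$. A constant factor in $\varphi$ only rescales $c_F$, so we may take
\[
\varphi=k_1\otimes k_2\otimes k_3,\qquad k_j(x)=\sqrt{\omega_j}\,\frac{\sin(\Omega_jx)}{\Omega_jx}.
\]
For $|x|\le1$ we have
\begin{align}\label{kernel}
|k_j(x)|+\omega_j^{-1}|k_j'(x)|\le\frac{C\sqrt{\omega_j}}{1+\omega_j|x|},
\end{align}
and $k_j(x)\ge c\sqrt{\omega_j}$ for $|x|\le1/\omega_j$. Hence the variance of $\mathcal F$ on $U$ lies between two positive constants, and
\[
\E\big(\mathcal F(s,\bm x)-\mathcal F(s',\bm x')\big)^2\le C\big(\omega|s-s'|+\omega^2\|\bm x-\bm x'\|^2\big).
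\]
Dudley's entropy bound gives $\E\sup_U|\mathcal F|\le C\sqrt{\log(2\omega)}$.

Let $\lambda=v^{2/5}(\log v)^2$, and fix a smooth function $\phi\not\equiv0$ with compact support in $(s_0,1)$. If $\min(\omega_2,\omega_3)\le\lambda/2$, choose $j\in\{2,3\}$ with $\omega_j\le\lambda/2$. Otherwise let $j=1$. For a small constant $c_1$, the function
\[
\delta(\bm z)=c_1\frac v\lambda\cos(\lambda z_j)\,\phi(z_1)\phi(z_2)\phi(z_3)
\]
satisfies $V_{HK}(\delta)=\|\partial_1\partial_2\partial_3\delta\|_1\le v$. Thus $\delta\in\mathcal D(v)$, and $\|\delta\|_1\ge cv/\lambda$ for large $v$.

The drift $m_\delta$ in (\ref{limit}) is $c_1v/\lambda$ times a product of three univariate integrals. Let $d_i$ be the supremum of the modulus of the $i$th integral, multiplied by $\sqrt{\log(2\omega_i)}$. By (\ref{kernel}),
\begin{align}\label{di}
d_i\le C\omega_i^{-1/2}\big(\log(2\omega_i)\big)^{3/2}\le C.
\end{align}

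Suppose that $j\ne1$. The function $k_j(x)/\sqrt{\omega_j}$ is an average of $e^{\mathrm i\theta x}$ over $|\theta|\le\Omega_j\le\lambda/2$. The Fourier transform of $\phi$ decays faster than any power, so $d_j\le C\lambda^{-2}$.

Suppose that $j=1$. Then all three $d_i$ are at most $C\lambda^{-1/2}(\log\lambda)^{3/2}$. This follows from (\ref{di}) whenever $\omega_i>\lambda/2$, in particular for $i=2,3$. If $\omega_1\le\lambda/2$, it follows from integration by parts and (\ref{kernel}), which bound the first integral by $C\lambda^{-1}\sqrt{\omega_1}\log(2\omega_1)$.

In both cases
\[
\sqrt{\log(2\omega)}\,\sup_U|m_\delta|\le C\frac v\lambda\,d_1d_2d_3\le Cv\lambda^{-5/2}(\log\lambda)^{9/2}\le\frac C{\sqrt{\log v}}.
\]
Thus $\sup_U|m_\delta|\le\eta$ for $\eta=C(\log v\cdot\log(2\omega))^{-1/2}$. By weak convergence and (\ref{anti}),
\begin{align*}
\limsup_{n\to\infty}P_\delta(T_n\le n)&\le P\big(\sup_U|\mathcal F|\ge c_F-\eta\big)\\
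&\le\alpha+C\eta\Big(\sqrt{\log(2\omega)}+\sqrt{\log(1/\eta)}\Big).
\end{align*}
The last term tends to $0$ as $v\to\infty$, uniformly in the bandwidths. For $v\ge v_0$ and all large $n$ we therefore have $P_\delta(T_n>n)>\beta$. The assertion follows from
\[
\|\delta\|_{p,n}\ge\|\delta\|_{1,n}\to\|\delta\|_1\ge cv^{3/5}(\log v)^{-2}.\qedhere
\]
\end{proof}

\end{document}
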